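# The Price of Global Planning with Core State-Action Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the query complexity of global planning in discounted Markov decision processes (MDPs) when the optimal Q-function is linear in known features and $m$ core state-action pairs cover the feature space. With $H=1/(1-\gamma)$, a policy that is $\varepsilon$-optimal in every state costs $\widetilde\Theta(mH^5/\varepsilon^2)$ simulator queries. A sampled sparse linear program attains this rate, which exceeds the rate for tabular and linear MDPs by a factor $H^2$. We then ask whether this factor can be saved by planning for a single start state. For state aggregation it can: a new algorithm needs only $\widetilde O(m^2H^3/\varepsilon^2)$ queries. For general core sets it cannot, even with two actions and adaptive queries. Fast mixing does not remove it either: if all policies mix in $\tau$ steps, for any $\tau$ between $\mathrm{polylog}(H)$ and $H$, the complexity is $\widetilde\Theta(m\tau H^4/\varepsilon^2)$.

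**Keywords:** Markov decision processes, linear programming, core sets, state aggregation, minimax query complexity

## 1. Introduction

Approximate linear programming (Schweitzer and Seidmann, 1985; de Farias and Van Roy, 2003) is attractive because it asks only that the optimal value function be close to the span of the features. If the feature vectors also lie in the convex hull of a few core vectors, then most constraints of the linear program (LP) can be dropped (Lakshminarayanan et al., 2017; Shariff and Szepesvári, 2020). Neu and Okolo (2022) carried this idea over to the Q-function LP of Mehta and Meyn (2009). Their aim was *global* planning, in which one round of computation produces a policy for the whole state space. They bounded the approximation error of their LP and left open how to turn it into an efficient planner. Their later algorithm (Neu and Okolo, 2023) additionally requires the features to be closed under Bellman operators.

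This leaves a basic question: what does it cost to assume realizability of $Q^*$ alone? In a linear MDP with $m$ anchor pairs, the optimal number of queries is of order $mH^3/\varepsilon^2$, as in a table with $m$ entries (Yang and Wang, 2019; Wang et al., 2021). Under realizability alone, one can estimate $Q^*$ to accuracy $\varepsilon/H$ and act greedily. In tabular and linear MDPs this reduction is known to waste a factor $H^2$, so one may expect a better method to exist here too. To our knowledge, no published lower bound in this model has a higher power of $H$ than the tabular one.

We settle the horizon exponent, both for global planning and for planning from one given state. The table shows the query complexity multiplied by $\varepsilon^2$, up to logarithmic factors. The parameter ranges are given in the theorems.

| Model | One start state | All start states |
|---|---|---|
| Linear MDP with $m$ anchors (known) | at most $mH^3$ | $mH^3$ |
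| $Q^*$ constant on each of $m$ cells | between $H^3$ and $m^2H^3$ (Theorem 4) | $mH^5$ (Theorems 1 and 3) |
| $Q^*$ linear, $m$ core pairs | $mH^5$ (Theorems 1 and 5) | $mH^5$ (Theorems 1 and 3) |

Thus a sparse LP that samples only the core pairs, nonadaptively, is minimax optimal among all planners. The middle row separates global planning from planning for one state. The last row shows that the separation disappears once the features interpolate between core pairs.

## 2. Preliminaries

We consider a finite discounted MDP $(\mathcal X,\mathcal A,r,P,\gamma)$ with rewards in $[0,1]$ and $H=1/(1-\gamma)\ge2$. Value functions are unnormalized and take values in $[0,H]$. For a pair $z=(x,a)$ we write $(EV)(z)=V(x)$ and $(PV)(z)=\sum_{x'}P(x'|z)V(x')$. We also set
$$V_Q(x)=\max_aQ(x,a),\qquad \mathcal TQ=r+\gamma PV_Q,\qquad \mathrm{Var}_PV=PV^2-(PV)^2 .$$

The occupancy measure of a trajectory started at $x_0$ is $\mu(z)=(1-\gamma)\sum_t\gamma^t\,\mathbb P(z_t=z)$. It satisfies $\langle\mu,EV-\gamma PV\rangle=(1-\gamma)V(x_0)$ for every $V$. Hence, if $\mu^\pi$ is the occupancy measure of a policy $\pi$,
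$$V_Q(x_0)-V^\pi(x_0)=H\langle\mu^\pi,EV_Q-\mathcal TQ\rangle\qquad\text{for every }Q. \tag{1}$$
Taking $Q=Q^*$ shows that the loss of $\pi$ is $H\langle\mu^\pi,EV^*-Q^*\rangle$. In particular, a policy that is greedy for $Q$ loses at most $2H\|Q-Q^*\|_\infty$.

A *planner* knows $\mathcal X,\mathcal A,r,\gamma$, the features and the core pairs. It makes at most $n$ adaptive queries, each returning a sample from $P(\cdot|z)$ for a pair $z$ of its choice. It then outputs an arbitrary stationary, possibly randomized, policy $\pi$. Given a class of MDPs, we distinguish two guarantees, each required for every member of the class.

- An *$\varepsilon$-accurate global planner* satisfies $\mathbb E\|V^*-V^\pi\|_\infty\le\varepsilon$.
- An *$\varepsilon$-accurate single-start planner* is also given a state $x_0$, and satisfies $\mathbb E[V^*(x_0)-V^\pi(x_0)]\le\varepsilon$.

An MDP is *$\tau$-mixing* if, under every stationary policy, the state distributions after $\tau$ steps from any two states are within total variation distance $1/2$. The span $\max V^*-\min V^*$ is then at most $\sum_t2^{-\lfloor t/\tau\rfloor}=2\tau$.

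Throughout, $c$ and $C$ denote positive universal constants. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of logarithms of $m$, $H$ and $1/\varepsilon$.

## 3. A Sampled Sparse Linear Program

Let $\Phi$ be the matrix whose rows are the feature vectors $\varphi(z)\in\mathbb R^d$. We work under the assumptions of Neu and Okolo (2022).

**Assumption 1** *The constant functions lie in the column span of $\Phi$.*

**Assumption 2** *(Realizability) Some $\theta^*\in\mathbb R^d$ satisfies $\|Q^*-\Phi\theta^*\|_\infty\le\varepsilon_{\rm approx}$.*

**Assumption 3** *(Core pairs) There is a known set of at most $m$ pairs whose feature vectors contain every $\varphi(z)$ in their convex hull.*

Let $\mathcal U$ be the matrix that selects the core pairs. Assumption 3 says that $\Phi=\mathcal B\mathcal U\Phi$ for a stochastic matrix $\mathcal B$, which we fix so that $\mathcal U\mathcal B=I$. *State aggregation* is the special case in which every $\varphi(z)$ is a standard basis vector of $\mathbb R^m$. The pairs sharing a basis vector form a *cell*, and one pair from each cell forms a core set.

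The LP of Neu and Okolo controls a weighted $L_1$ error, whereas a global guarantee calls for an $L_\infty$ bound. We obtain one by treating the core values as free variables. Draw $N$ next states from each core pair, let $\widehat P$ be the matrix of empirical distributions, and solve
$$\begin{aligned}\min\nolimits_{q,V}\quad&\langle\mathbf 1,q\rangle\\ \text{subject to}\quad&V(x)\ge(\mathcal Bq)(x,a)\quad\text{for all sampled }x\text{ and all }a,\\&q\ge\mathcal Ur+\gamma\widehat PV .\end{aligned}\tag{2}$$
The map $F(q)=\mathcal Ur+\gamma\widehat PV_{\mathcal Bq}$ is a monotone $\gamma$-contraction in $L_\infty$. Every feasible $q$ satisfies $q\ge F(q)$, and therefore dominates the fixed point $\widehat q$ of $F$. As $\widehat q$ is feasible, it is the solution.

A second LP computes $\widehat\theta\in\arg\min_\theta\|\mathcal U\Phi\theta-\widehat q\|_\infty$, and the planner returns a policy that is greedy for $\Phi\widehat\theta$. Only the rows of $\mathcal B$ at sampled states are needed, and each is found by a small LP. The sizes of all these programs are polynomial in $m,N,d,|\mathcal A|$ and independent of $|\mathcal X|$.

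## 4. Query Complexity Bounds

Section 4.1 analyzes the program (2). Section 4.2 treats state aggregation, and Section 4.3 treats general core sets. From Section 4.2 onward, $\varepsilon_{\rm approx}=0$.

### 4.1 The sampled LP

**Theorem 1** *Suppose that Assumptions 1–3 hold and that the span of $V^*$ is at most $S\in[1,H]$. Let $\ell=\log(3m/\delta)$, $\varepsilon_{\rm approx}\le1/H$ and $N\ge SH^2\ell$. With probability at least $1-\delta$,*
$$\|\Phi\widehat\theta-Q^*\|_\infty\le6H\varepsilon_{\rm approx}+30H\sqrt{S\ell/N}.$$
*Consequently, if $\varepsilon_{\rm approx}=0$ and $\varepsilon\le H$, the method is an $\varepsilon$-accurate global planner with $\widetilde O(mSH^4/\varepsilon^2)$ queries.*

One can always take $S=H$, and for $\tau$-mixing MDPs one can take $S=\min\{2\tau,H\}$. The proof uses the following form of the total variance argument.

**Lemma 2** *Let $\mu$ be the occupancy measure of any trajectory under a kernel $P'$, and let $W$ have span at most $S\le H$. Then*
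$$\langle\mu,\mathrm{Var}_{P'}W\rangle\le S+2S\langle\mu,(EW-P'W)_+\rangle .$$

**Proof** Shift $W$ so that $0\le W\le S$. Since $\langle\mu,\gamma P'W^2-EW^2\rangle\le0$, we have $\langle\mu,P'W^2-EW^2\rangle\le(1-\gamma)S^2\le S$. Moreover, $EW^2-(P'W)^2\le2S(EW-P'W)_+$. Adding the two bounds proves the claim. ■

**Proof of Theorem 1** Let $\xi=\gamma(\widehat P-\mathcal UP)V^*$. The empirical Bernstein inequality (Audibert et al., 2009, Theorem 1) and a union bound give, with probability at least $1-\delta$,
$$|\xi|\le\sqrt{2\ell\,\mathrm{Var}_{\widehat P}V^*/N}+3S\ell/N$$
at every core pair. We work on this event.

Let $\mathcal T'$ be the Bellman optimality operator for the reward $\mathcal B\mathcal Ur$ and the kernel $P'=\mathcal B\widehat P$. Its fixed point is $\widehat Q=\mathcal B\widehat q$. We have $\mathcal T'Q^*=\mathcal B\mathcal UQ^*+\mathcal B\xi$ and $\|\mathcal B\mathcal UQ^*-Q^*\|_\infty\le2\varepsilon_{\rm approx}$. The standard deviation is concave in the underlying distribution, so
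$$|\mathcal T'Q^*-Q^*|\le e:=2\varepsilon_{\rm approx}+\sqrt{2\ell\,\mathrm{Var}_{P'}V^*/N}+3S\ell/N .$$
The hypotheses imply $e\le3$.

Let $\widehat\Pi$ and $\Pi^*$ evaluate a state-action function at greedy actions of $\widehat Q$ and $Q^*$, respectively. Then
$$\gamma P'\Pi^*(\widehat Q-Q^*)-e\le\widehat Q-Q^*\le\gamma P'\widehat\Pi(\widehat Q-Q^*)+e .$$
Iterating gives $D:=\|\widehat Q-Q^*\|_\infty\le H\langle\mu,e\rangle$. Here $\mu$ is the occupancy measure under $P'$ of a trajectory that starts at some pair and then follows one of the two greedy policies. At a pair chosen by either policy,
$$EV^*\le Q^*+2D\le\mathcal T'Q^*+3+2D\le P'V^*+4+2D .$$
The first step contributes at most $(1-\gamma)S\le1$ to $\langle\mu,(EV^*-P'V^*)_+\rangle$. Lemma 2 therefore gives $\langle\mu,\mathrm{Var}_{P'}V^*\rangle\le S(11+4D)$.

Write $\omega=H\sqrt{S\ell/N}\le1$. By Jensen's inequality,
$$D\le2H\varepsilon_{\rm approx}+\omega\sqrt{22+8D}+2\omega .$$
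This implies first that $D\le17$, and then that $D\le2H\varepsilon_{\rm approx}+15\omega$.

The vector $\theta^*$ fits $\widehat q$ to within $D+\varepsilon_{\rm approx}$, hence so does $\widehat\theta$. Since $\Phi=\mathcal B\mathcal U\Phi$, it follows that $\|\Phi\widehat\theta-Q^*\|_\infty\le2D+3\varepsilon_{\rm approx}$, which proves the first claim. For the second, take $\delta=\varepsilon/(2H)$ and apply the bound for greedy policies. ■

### 4.2 State aggregation

We first show that Theorem 1 is optimal for global planning, already with the simplest features.

**Theorem 3** *Let $m\ge3$, $H\ge8$ and $\varepsilon\le H/33$. Every $\varepsilon$-accurate global planner for two-action MDPs in which $Q^*$ is constant on each of at most $m$ known cells makes at least $c\,mH^5/\varepsilon^2$ queries.*

In the hard instance, a small error in $Q^*$ is paid once at most states, but about $H$ times at a few states that the planner cannot find.

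**Proof** Let $n$ be the query budget. Set $J=\lfloor(m-1)/2\rfloor$, $I=8n$, $w=H/2$ and $\Delta=33\varepsilon/H\le1$. Draw $s\in\{\pm1\}^J$ and $i^*\in[I]$ uniformly and independently. For $a=\pm1$, let $\theta_{j,a}=w-\Delta\mathbb I\{a\ne s_j\}$.

The states are an absorbing state $\bot$ with reward zero, and states $g_{j,a}$ and $y_{j,i}$ with reward one, where $j\in[J]$ and $i\in[I]$. The pairs at $\bot$ form one cell. Cell $(j,a)$ consists of both actions at $g_{j,a}$ and of action $a$ at every $y_{j,i}$. Its transitions are as follows.

- The pair $(y_{j,i^*},a)$ returns to $y_{j,i^*}$ with probability $(\theta_{j,a}-1)/(\gamma w)$.
- Every other pair of the cell moves to $g_{j,a}$ with probability $p_{j,a}=(\theta_{j,a}-1)/(\gamma\theta_{j,a})$.

All remaining probability goes to $\bot$. Substitution in the Bellman equation shows that $Q^*=\theta_{j,a}$ on cell $(j,a)$. A policy that plays $-s_j$ with probability $t$ at $y_{j,i^*}$ has value $w/(1+t\Delta)$ there, so it loses at least $t\Delta H/4$.

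Now run the planner in the MDP with no special index, where all pairs outside $\bot$ follow the second rule. This run queries index $i^*$ with probability at most $n/I=1/8$. Otherwise it can be coupled to agree with the true run. Let $\mathbb P_s$ be its law, and draw $a_j\sim\pi(\cdot|y_{j,i^*})$.

The two possible values of $p_{j,a}$ lie in $[2/3,1-1/H]$ and differ by at most $7\Delta/H^2$. Let $s^{(j)}$ be $s$ with coordinate $j$ flipped, and let $N_j$ count the queries to cells $(j,\pm1)$. The chain rule and the Bernoulli bound $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$ give
$$\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^{(j)}})\le74\Delta^2H^{-3}\,\mathbb E_sN_j .$$
Averaging the two-point testing bound over $s$ and $j$, and using Pinsker's and Jensen's inequalities, we obtain
$$\frac1J\sum_j\mathbb P(a_j\ne s_j)\ge\frac12\left(1-\sqrt{\frac{37n\Delta^2}{JH^3}}\right).$$
If $n\le JH^3/(148\Delta^2)$, the right-hand side is at least $1/4$. The average error probability in the true run is then at least $1/8$, so $\mathbb E\|V^*-V^\pi\|_\infty\ge\Delta H/32>\varepsilon$. ■

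A single-start planner can simulate its own policy, so the states that matter cannot be hidden from it in this way. We now show that this is enough to recover the tabular exponent.

**Theorem 4** *For $\varepsilon\le1$, there is an $\varepsilon$-accurate single-start planner that makes $\widetilde O(m^2H^3/\varepsilon^2)$ queries in every MDP in which $Q^*$ is constant on each of $m$ known cells.*

The exponent three is optimal. Indeed, take $J=I=1$ in the preceding construction and start at $y_{1,1}$. Each query then contributes $O(\Delta^2/H)$ to the divergence, so $\Omega(H^3/\varepsilon^2)$ queries are needed.

The algorithm keeps weights on candidates $\theta$ for $\theta^*$. It acts greedily for a vector $u$ chosen so that each cell maximizes $\theta-u$ for exactly a $1/m$ fraction of the weight. If the resulting policy is poor, then the cell maximizing $\theta^*-u$ has a Bellman residual below the on-policy average. Each sampled residual is therefore evidence about a $1/m$ fraction of the candidates.

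**Proof** Let $\eta=\varepsilon/(8H)$ and $\lambda=\eta/250$. Write $\mathrm{loss}(\pi)=(V^*(x_0)-V^\pi(x_0))/H$, and call $\pi$ *good* if $\mathrm{loss}(\pi)\le2\eta$.

*Initialization.* By Theorem 1, $\widetilde O(mH^3)$ queries give $\|\widehat\theta-\theta^*\|_\infty\le1$, except with probability $\eta$. We condition on this event. Let $\Theta$ be an $\eta/2$-net, in $L_\infty$, of the box of radius one around $\widehat\theta$, with $|\Theta|\le(3/\eta)^m$. For the analysis, fix $\theta^\circ\in\Theta$ within $\eta/2$ of $\theta^*$. The weights $w$ start as the uniform distribution on $\Theta$.

*Choice of a policy.* In each round, solve the transportation problem of maximizing $\sum_{\theta,i}p(\theta,i)\theta_i$ over couplings $p$ of $w$ with the uniform distribution on $[m]$. By complementary slackness, the dual variables $u\in\mathbb R^m$ of the second marginal satisfy
$$p(\theta,i)>0\quad\Longrightarrow\quad\theta_i-u_i=\max_{i'}(\theta_{i'}-u_{i'}). \tag{3}$$
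Every $i$ is coupled with some $\theta$, so $\widehat\theta-u$ has span at most two. Shift $u$ by a constant so that $\|u-\widehat\theta\|_\infty\le1$, and hence $\|u-\theta^*\|_\infty\le2$.

Let $Q=\Phi u$, let $\pi$ be greedy for $Q$, and put $\rho=Q-\mathcal TQ$ and $\bar\rho=\langle\mu^\pi,\rho\rangle$. Note that $|\rho|\le4$.

*The key inequality.* Let $M=\max_i(\theta^*_i-u_i)$. Then $V^*\le V_Q+M$, so (1) gives $\mathrm{loss}(\pi)\le\bar\rho+M/H$. For a pair $z$ in cell $i$,
$$\rho(z)=u_i-\theta_i^*+\gamma P(V^*-V_Q)(z)\le\gamma M-(\theta^*_i-u_i).$$
If $p(\theta^\circ,i)>0$, then (3) gives $\theta_i^*-u_i\ge M-\eta$, so $\rho(z)\le\eta-M/H$. At all pairs of such cells we conclude that
$$\rho(z)-\bar\rho\le\eta-\mathrm{loss}(\pi). \tag{4}$$

*Sampling.* Draw $z\sim\mu^\pi$ by running $\pi$ from $x_0$ for a geometric number of steps. Query $z$ another $\lceil H\rceil$ times, and let $\zeta$ be the average of $Q(z)-r(z)-\gamma V_Q(x')$ over the sampled states $x'$. Then $\mathbb E[\zeta|z]=\rho(z)$ and $|\zeta|\le3H$.

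We have $EV^*-PV^*\le1+(EV^*-Q^*)$ and $\mathrm{loss}(\pi)\le1$, so Lemma 2 gives $\langle\mu^\pi,\mathrm{Var}_PV^*\rangle\le5H$. Since $\|V_Q-V^*\|_\infty\le2$, it follows that
$$\mathbb E\zeta^2\le16+(10H+8)/H\le30 .$$
Generate an independent copy $\zeta'$ from a fresh pair, and set $Y=\zeta-\zeta'+\eta$. Given the past,
$$\mathbb EY=\eta,\qquad\mathbb EY^2\le61,\qquad\lambda|Y|\le1/2 .$$
A round takes at most $4H$ queries in expectation.

*Update.* With $i$ the cell of $z$, multiply each $w(\theta)$ by
$$1-p(i|\theta)+\frac{p(i|\theta)}{1+\lambda Y}$$
and renormalize. By concavity, the logarithm of this factor is at least $-\lambda Yp(i|\theta)$. Because the second marginal of $p$ is uniform, the normalizing constant equals
$$1+\frac1m\left(\frac1{1+\lambda Y}-1\right)\le\exp\left(\frac{-\lambda Y+2\lambda^2Y^2}m\right).$$
By (4), $\mathbb E[p(i|\theta^\circ)Y]\le(2\eta-\mathrm{loss}(\pi))_+$. The conditional expected increase of $\log w(\theta^\circ)$ in a round is therefore at least
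$$\lambda\eta\left(\frac1{2m}-2\,\mathbb I\{\pi\text{ is good}\}\right). \tag{5}$$

*Counting good rounds.* Let $G=\lceil\log|\Theta|/(\lambda\eta)\rceil$, and run $R=24mG$ rounds. Let $R'$ be the round of the $G$-th good policy, or $R$ if there is no such round. The total increase of $\log w(\theta^\circ)$ never exceeds $\log|\Theta|\le\lambda\eta G$. Summing (5) up to the stopping time $R'$ gives $\mathbb ER'\le6mG=R/4$. With probability at least $3/4$, therefore, at least a fraction $1/(24m)$ of the rounds is good.

Keep the policies of $48m$ independently and uniformly chosen rounds, and abort the run if it exceeds $40HR$ queries. A good policy is kept with probability at least $1-\frac14-e^{-2}-\frac1{10}>\frac12$.

*Selection.* Repeat the run $\lceil\log_2(1/\eta)\rceil$ times. Estimate the value at $x_0$ of each of the $\widetilde O(m)$ kept policies from $\widetilde O(H^2/\varepsilon^2)$ rollouts of length $\widetilde O(H)$. By Hoeffding's inequality, all estimates are accurate to $\varepsilon/8$, except with probability $\eta$. Return the policy with the best estimate.

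Its loss is at most $\varepsilon/2$, except with probability $3\eta\le\varepsilon/(2H)$, so its expected loss is at most $\varepsilon$. The total number of queries is $\widetilde O(HR)=\widetilde O(m^2H^3/\varepsilon^2)$. ■

### 4.3 General core sets

The last proof uses the fact that every pair visited by the policy has the feature vector of a core pair. Under Assumption 3, the policy may visit only mixtures of core vectors. Our final result shows that no planner can overcome this difference.

**Theorem 5** *Let $m\ge C\log^2H$, $C\log^3H\le\tau\le H$ and $\varepsilon\le H/(C\log^3H)$. Every $\varepsilon$-accurate single-start planner for two-action $\tau$-mixing MDPs satisfying Assumptions 1–3 with $\varepsilon_{\rm approx}=0$ makes at least*
$$\frac{c\,m\tau H^4}{\varepsilon^2\log^8H}$$
*queries.*

Together with Theorem 1, this shows that both tasks have complexity $\widetilde\Theta(m\tau H^4/\varepsilon^2)$. Taking $\tau=H$ gives $\widetilde\Theta(mH^5/\varepsilon^2)$ for the class with no mixing assumption. A $\tau$-mixing table with $m$ entries needs only $\widetilde O(m\tau H^2/\varepsilon^2)$ queries for small $\varepsilon$ (Wang et al., 2023; Zurek and Chen, 2024). The price is thus $H^2$ throughout this range of mixing times.

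We outline the argument here and give the full proof in Appendix A.

**Proof sketch** We build a short decision problem, called a puzzle, whose action values are quadratic polynomials in a secret $s\in\{\pm1\}^k$, with $k=O(\log H)$. The signed monomials form a core set, and the best first action is $s_1$. Yet at every pair, including the core pairs, the undiscounted reward consistent with these values is almost independent of $s$. Discounting adds a dependence of order $1/H$, which is essentially all that a query can detect.

We scale the rewards by $\Delta$ and encode them in the transitions of a bit that is redrawn about once every $\tau$ steps. Learning $s_1$ then takes order $\tau H^2/\Delta^2$ queries. The agent repeatedly enters one of $\widetilde\Theta(m)$ independent puzzles, chosen at random. It does so $\widetilde\Theta(H)$ times within the effective horizon, so not knowing the secrets costs $\widetilde\Theta(H\Delta)$. Taking $\Delta=\widetilde\Theta(\varepsilon/H)$ gives the bound. ■

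## 5. Related work

The stability of dynamic programming under convex interpolation goes back to Gordon (1995) and Tsitsiklis and Van Roy (1996). Zanette et al. (2019) and Shariff and Szepesvári (2020) used it to obtain polynomial query bounds for finite-horizon planning and local planning, respectively. For linear transition models with anchors, the rate $mH^3/\varepsilon^2$ was established by Yang and Wang (2019), Cui and Yang (2020) and Wang et al. (2021).

Theorem 1 combines known tools: the interpolated Bellman operator used by Neu and Okolo (2022), the total variance argument of Azar et al. (2013), and a dependence on the span as in Zurek and Chen (2024). Our main contributions are Theorems 3–5. Singh and Yee (1994) studied the horizon factor lost by a greedy policy. Theorems 3 and 5 show that its statistical cost is paid by every planner, whatever form its policy takes.

For state aggregation, Van Roy (2006) and Russo (2020) showed that on-policy weighting saves a horizon factor in the *approximation* error. Dong et al. (2019) proved regret bounds for optimistic Q-learning in the episodic case. We know of no earlier method that attains the tabular horizon exponent when only $Q^*$ respects the aggregation. The vector $u$ in Theorem 4 is inspired by the balanced points that Chen et al. (2024) use to find fixed points of $L_\infty$ contractions. The update is a form of multiplicative weights.

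Without a small core set, realizability of $Q^*$ permits exponential lower bounds (Weisz et al., 2021, 2022). Our puzzle borrows from Weisz et al. (2022) the idea of guessing a hidden vertex of a cube in rounds, with polynomial values. Their construction uses a growing number of actions, which we avoid by a random threshold. A further difficulty here is that the vertices of the feature polytope must themselves be pairs of the MDP and remain uninformative. We achieve this by moving away from each vertex along a logistic schedule.

## 6. Conclusion

The sparse LP approach gives a minimax optimal global planner under realizability of $Q^*$ and a core set. Compared with linear MDPs, the weaker assumption costs two factors of the horizon. Planning for one start state removes this cost for state aggregation, but not for general core sets.

Two questions about Theorem 4 remain open. We do not know whether its factor $m^2$ can be reduced to $m$. Also, unlike the program (2), its algorithm takes time exponential in $m$, and we do not know whether the same query bound can be attained in polynomial time.

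## Appendix A. The lower bound for general core sets

### A.1 The puzzle

For a multilinear polynomial $p$ on $\{\pm1\}^k$, let $\|p\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, bounds $|p|$, and does not increase when variables are fixed to $\pm1$. A *signed monomial* is one of $\pm1$, $\pm s_i$ and $\pm s_is_j$ with $i<j$.

**Lemma 6** *Let $k$ be a positive multiple of $32$. There exist a finite state set $\mathcal Y$ with actions $\pm1$, a kernel $K$ from its pairs to $\mathcal Y\cup\{\circ\}$, and for each pair $z$ a polynomial $s\mapsto q_s(z)$ of degree at most two, with the following properties. Write $v_s(y)=\max_aq_s(y,a)$ and $v_s(\circ)=0$.*

1. *Every trajectory reaches $\circ$ within $L=100k^3$ steps.*
2. *Every $q(z)$ has norm at most one, and every signed monomial occurs as some $q(z)$.*
3. *There is a root $y_0$ with $q_s(y_0,a)=as_1$.*
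4. *For uniform $s$ and every $z$, the variance of the residual $q_s(z)-(Kv_s)(z)$ is at most $32e^{-k/2048}$.*

**Proof** *The schedule.* Let $g=k/32$, $R=32k^2$ and $\alpha_0=1-e^{-k}$. For $h=1,\dots,R$, set
$$\sigma_h=\frac{\alpha_{h-1}(1-\alpha_{h-1})}2,\qquad\alpha_h=\alpha_{h-1}-\frac{\sigma_h}{4k}.$$
Each step multiplies the odds $\alpha/(1-\alpha)$ by $1-1/(8k+\alpha)\le e^{-1/(16k)}$. Hence $\alpha_R\le e^{-k}$. We also have $\alpha_h\ge\alpha_{h-1}/2$, which implies $\sigma_{h+1}\ge\sigma_h/2$ and $\sigma_R\le\alpha_R$.

*Rounds.* A round is labelled by a signed monomial $\chi$, an index $h$, and a linear form $\psi$ whose coefficients are at most $\sigma_h/(4k)$ in absolute value. Put
$$p=\frac{\sigma_h}{4k}\chi+\psi .$$
Changing one variable changes $p$ by at most $\sigma_h/k$.

During the round, the agent guesses $s_1,\dots,s_k$ in order, and then guesses them all a second time. For a string $w$ of $i\le2k$ guesses, let $Y_w(s)$ be $k+g$ minus the number of wrong guesses. Then
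$$Y_w=k+g-i/2+Z_w,$$
where $Z_w$ is a linear form with coefficients in $[-1,1]$ and $\|Z_w\|\le i/2$. In particular, $\|Y_w\|\le k+g$. Let $p_w$ be $p$ with its first $\min\{i,k\}$ variables fixed to their first guesses. Define
$$W_w=\alpha_h\chi+p_w+\sigma_hY_w^2/k^2 .$$

The round has two kinds of states.

- At a string $w$ of length less than $2k$, action $a$ has $q=W_{wa}$. It leads to $wa$ if this string is still shorter than $2k$. Otherwise it leads to $(wa,j)$, with $j$ uniform in $[2g]$.
- At a state $(w,j)$, the two actions have
$$q=\alpha_h\chi\qquad\text{and}\qquad q=\alpha_h\chi+\frac{\sigma_h}{8k}\left(Y_w-j+\frac12\right).$$
If $h<R$, they lead to the empty string of round $(\chi,h+1,\psi')$, with $\psi'=0$ and $\psi'=\sigma_hZ_w/(8k)$, respectively. These labels are admissible because $\sigma_h\le2\sigma_{h+1}$. If $h=R$, both actions lead to $\circ$.

Finally, each monomial $\chi_0$ of degree at most two has an *entry state*. There, action $a$ has $q=a\chi_0$ and leads to the empty string of round $(a\chi_0,1,0)$. The root is the entry state of $s_1$. We let $\mathcal Y$ consist of the entry states and the finitely many states reachable from them.

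*Properties 1–3.* A trajectory has at most $1+R(2k+1)\le L$ steps. For the norms, we have
$$\|W_w\|\le\alpha_{h-1}+\frac{\sigma_h}4+\left(\frac{33}{32}\right)^2\sigma_h\le\alpha_{h-1}+2\sigma_h\le1 .$$
The polynomials at $(w,j)$ have norm at most $\alpha_h+\sigma_h\le1$. The entry states supply all signed monomials.

*Property 4 at guessing pairs.* Call $s$ *typical* for $w$ if $|Z_w(s)|<g$. By Hoeffding's inequality, this fails with probability at most $2e^{-g^2/(2k)}=2e^{-k/2048}$.

Suppose that $w$ has length $i<2k$ and that $s$ is typical for $w$. We claim that
$$v_s(w)=W_w(s). \tag{6}$$
A correct guess $a$ gives $W_{wa}(s)=W_w(s)$. A wrong guess lowers the last term of $W_w$ by $\sigma_h(2Y_w-1)/k^2$, and typicality gives $Y_w>k-i/2$. If $i<k$, this decrease exceeds $\sigma_h/k$, which bounds the change in $p_w$. If $i\ge k$, then $p_w$ does not change, and the decrease is positive because $Y_w$ is a positive integer. This proves (6).

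Suppose next that $w$ has length $2k$ and that $s$ is typical for $w$. Then $Y_w$ is an integer in $(0,2g)$, so $\sum_{j=1}^{2g}(Y_w-j+\frac12)_+=Y_w^2/2$. Therefore
$$\frac1{2g}\sum_{j=1}^{2g}v_s(w,j)=\alpha_h\chi+\sigma_hY_w^2/k^2=W_w-p_w, \tag{7}$$
and here $p_w$ is a constant.

By (6) and (7), the residual at a guessing pair $(w,a)$ takes the same value for all $s$ that are typical for $wa$. It always lies in $[-2,2]$, so its variance is at most $16\cdot2e^{-k/2048}$.

*Property 4 at the other pairs.* Every $s$ is typical for the empty string. By (6), the value of the empty string of round $(\chi,h,\psi)$ is $\alpha_{h-1}\chi+\psi$ plus a constant. The residuals at $(w,j)$ are thus constant when $h<R$. When $h=R$, they are at most $\alpha_R+\sigma_R\le2e^{-k}$ in absolute value. At an entry state, the residual is $e^{-k}a\chi_0$ plus a constant. In each case the variance bound holds. ■

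### A.2 Proof of Theorem 5

Let $k$ be the least multiple of $32$ that exceeds $4096\log(6H)$. The variance in Lemma 6 is then at most $H^{-2}$. Set
$$L=100k^3,\qquad J=\left\lfloor\frac m{4k^2}\right\rfloor,\qquad T=\left\lfloor\frac\tau{180}\right\rfloor,\qquad\Delta=\frac{1600L\varepsilon}H .$$
If $C$ is large enough, the hypotheses give $J\ge1$, $L\le T\le H$ and $\Delta\le1/8$.

*The MDP.* Take $J$ copies of the puzzle that share the state $\circ$ and have independent uniform secrets $s^1,\dots,s^J$. We write $q$ and $v$ for the values, each evaluated at the secret of its own copy. Extend $K$ to $\circ$ as follows. Under either action, with probability $1/L$ the chain moves to the root of a uniformly chosen copy, and otherwise it stays. Put $q(\circ,a)=0$ and
$$f=q-\gamma Kv=(q-Kv)+Kv/H .$$
Then $|f|\le2$. Every root has value one, so $f(\circ,a)$ does not depend on the secrets. For $z$ in copy $j$, $f(z)$ depends only on $s^j$, and its variance is at most $4/H^2$.

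The states of the MDP are the pairs $(y,b)$ with $b\in\{0,1\}$, and the reward is $b$. Under action $a$, the component $y$ moves according to $K$. Independently, with probability $1/T$, the bit $b$ is redrawn from the Bernoulli distribution with mean
$$\tfrac12+\Delta f(y,a)\in[\tfrac14,\tfrac34].$$
Otherwise the bit is unchanged. The start state is $x_0=(\circ,1)$.

*Realizability and core pairs.* Let $\kappa=1/(1-\gamma+\gamma/T)$ and $\beta=\gamma\kappa\Delta/T$. Substitution in the Bellman optimality equation shows that
$$Q^*((y,b),a)=\frac{H\gamma\kappa}{2T}+\kappa b+\beta q(y,a).$$
Since $T\le H$ and $\gamma\ge1/2$, we have $\beta\ge\Delta/3$.

Let the feature vector consist of $1$, the bit $b$, and the coefficient vector of the polynomial $q(y,a)$, placed in a block of coordinates reserved for its copy. These features do not depend on the secrets. They satisfy Assumptions 1 and 2 with $\varepsilon_{\rm approx}=0$.

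By Property 2, the features lie in the product of $\{1\}$, $[0,1]$ and the unit $L_1$ ball. Every vertex of this product is the feature vector of a pair at an entry state. There are at most $4Jk^2\le m$ vertices, so Assumption 3 holds.

*Mixing.* Toss the coin for leaving $\circ$ and the coin for redrawing $b$ at every step, whether or not they are used. With probability at least $(1-1/L)^L(1-1/T)^L\ge1/16$, neither coin fires during $L$ given consecutive steps. The chain then ends these steps at $\circ$, with its bit unchanged. Moreover, under any policy,
$$\mathbb P(b_{t+1}=1)\ge(1-1/T)\,\mathbb P(b_t=1)+1/(4T). \tag{8}$$
From any state we therefore have $\mathbb P(b_T=1)\ge1/8$, and so $\mathbb P(x_{T+L}=(\circ,1))\ge1/128$. Since $(127/128)^{89}<1/2$ and $89(T+L)\le\tau$, the MDP is $\tau$-mixing.

*The loss of a policy.* Starting from $x_0$, inequality (8) gives $\mathbb P(b_t=1)\ge1/4$ for all $t$. Hence $\mathbb P(x_t=x_0)\ge1/64$ for all $t$. Let $x^j$ be the root of copy $j$, with bit one. The chain moves from $x_0$ to $x^j$ with probability at least $1/(2LJ)$. Every policy thus gives $x^j$ occupancy at least $1/(256LJ)$.

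The wrong action at $x^j$ has gap $2\beta\ge2\Delta/3$. By (1),
$$V^*(x_0)-V^\pi(x_0)\ge\frac{H\Delta}{384L}\cdot\frac1J\sum_{j=1}^J\pi(-s_1^j\,|\,x^j). \tag{9}$$

*Information.* Suppose that the planner makes at most $n\le JTH^2/(5500\Delta^2)$ queries, and draw $a_j\sim\pi(\cdot|x^j)$ from its output. Fix $j$ and all secrets other than $s^j$. Modify the planner so that it halts without output just before exceeding $8n/J$ queries in copy $j$.

Let $\mathbb P_{s^j}$ be the law of the modified run. Let $\overline{\mathbb P}$ be its law when, in copy $j$, the function $f$ is replaced by its average $\bar f$ over $s^j$. The law $\overline{\mathbb P}$ does not depend on $s^j$.

The two simulators differ only in the law of a redrawn bit in copy $j$. By convexity of the divergence, a query at a puzzle pair $z$ of this copy contributes at most
$$\frac1T\cdot\frac{16}3\,\Delta^2\big(f(z)-\bar f(z)\big)^2$$
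to $\mathrm{KL}(\overline{\mathbb P}\|\mathbb P_{s^j})$. The chain rule weights these contributions by the expected query counts under $\overline{\mathbb P}$, which do not depend on $s^j$. Averaging over $s^j$ therefore gives
$$\mathbb E_{s^j}\mathrm{KL}(\overline{\mathbb P}\|\mathbb P_{s^j})\le\frac{8n}J\cdot\frac{16\Delta^2}{3T}\cdot\frac4{H^2}\le\frac1{32}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

Under $\overline{\mathbb P}$, the modified planner produces $a_j=s_1^j$ with probability at most $1/2$, on average over $s^j$. Under the true law, this probability is thus at most $5/8$. If $N_j$ is the number of queries that the original planner makes in copy $j$, we obtain
$$\mathbb P(a_j=s_1^j)\le5/8+\mathbb P(N_j>8n/J).$$
In every run, at most $J/8$ indices satisfy $N_j>8n/J$. Consequently $\frac1J\sum_j\mathbb P(a_j\ne s_1^j)\ge1/4$.

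By (9), the expected loss, averaged over the secrets, is at least $H\Delta/(1536L)>\varepsilon$. An $\varepsilon$-accurate planner must therefore have
$$n>\frac{JTH^2}{5500\Delta^2}\ge\frac{c\,m\tau H^4}{\varepsilon^2k^8}.$$
Since $k=O(\log H)$, this proves the theorem. ■
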